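# The Calibration–Risk Frontier of Multicalibration: Minimax Rates, Saturation, and Transferability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of Ye and Li (2026) suggest that removing subgroup bias from a predictor costs predictive accuracy. We prove that this trade-off is unavoidable and determine it, up to logarithmic factors, for every bounded class of groups. As in conformal prediction, the bias on each group is averaged over the calibration sample. Let $\gamma_j$ be the largest edge that the auditor can guarantee on some set of $j$ points. With $n$ observations and an allowed risk increase $\rho$, the optimal bias is governed by $\max_{n\rho\le j\le n}\gamma_j\sqrt{j/n}$, both for means and for quantile coverage. For the leaves of decision trees in fixed dimension this is $1/(n\sqrt\rho)$, which can be far below $n^{-1/2}$. When the auditor also sees the prediction through smooth buckets, the trade-off saturates at a fixed point, equal to $n^{-2/3}$ for trees. For fixed groups, penalized boosting programs trace the optimal curve as their audit threshold varies. The same quantity determines the realized error of a target-independent predictor under covariate shift.

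## 1 Introduction

Multicalibration (Hébert-Johnson et al., 2018) and multiaccuracy (Kim et al., 2019) require the residuals of a predictor to be uncorrelated with a class of tests. They are usually enforced by boosting an existing model on a calibration sample. The same approach gives group-conditional quantile coverage (Jung et al., 2023) and predictors that serve many target populations at once (Kim et al., 2022).

Ye and Li (2026) study multicalibration boosting (MCBoost) for squared and pinball loss in one framework. In their experiments, a random forest with small risk can have more subgroup bias than a linear model. Finer calibration can increase the risk, and early stopping moves the predictor between these regimes. They call this the *calibration–risk trade-off*. Their theorems concern convergence, stopping and transfer, and do not quantify it.

It is not obvious that the trade-off is inherent. At the population level, each boosting update lowers the risk, so the observed loss could be a defect of one algorithm. This leaves several questions. Must every method pay for calibration, and at what rate? Which property of the auditor sets that rate? Does it matter whether the auditor sees the prediction? What does the payment buy under covariate shift?

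### 1.1 This paper

The answers depend on one function,
$$A(\rho)=\max_{n\rho\le j\le n}\gamma_j\sqrt{j/n},$$
where $\rho$ is the allowed increase in risk and $\gamma_j$ is the weak-learner edge of Definition 2.

I. **The frontier for fixed groups.** We prove matching upper and lower bounds on the bias attainable at each risk budget, for every bounded class and with no assumption on the distribution (Theorem 1).

II. **The price of group-conditional coverage.** For conditional densities bounded above and below, the optimal coverage error at pinball cost $\rho$ is $A(\rho)$, up to an additive $1/n$ (Theorem 2).

III. **Saturation.** With prediction-dependent tests, spending risk helps only until $A(\rho)=\rho$. This fixed point is the minimax rate of marginal multicalibration with smooth buckets (Theorem 3).

IV. **The audit threshold and transfer.** A convex boosting program traces the frontier as its threshold varies. Its realized error on each target population is also minimax optimal (Theorem 4).

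The table shows the optimal bias for $1/n\le\rho\le c$, up to logarithmic factors in both bias and cost. The dimension $d$ is fixed.

| Tests | Boxes (tree leaves) | Halfspaces |
|---|---|---|
| Fixed groups, means or quantiles | $1/(n\sqrt\rho)$ | $n^{-1/2}(n\rho)^{-1/(2d)}$ |
| Groups $\times$ smooth buckets, means | $1/(n\sqrt\rho)+n^{-2/3}$ | $n^{-1/2}(n\rho)^{-1/(2d)}+n^{-\frac{d+1}{2d+1}}$ |

Section 2 gives the framework and Section 3 the theorems. Section 4 discusses limitations. The proofs are in the appendices.

### 1.2 Related work

Optimal sample sizes for multicalibration are established by Collina et al. (2026), Noarov and Roth (2026) and Okoroafor (2026). These results control the worst test for the realized sample. That error cannot be of smaller order than $n^{-1/2}$, and the bounds have no risk parameter. Barber et al. (2021) and Areces et al. (2024) study the limits of conditional coverage in terms of VC dimension.

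Our criterion is the marginal one of Gibbs et al. (2025) and van der Laan and Alaa (2025), which are the closest works. For finite-dimensional classes, the former obtain exact coverage. The latter construct sets of predictions that contain an exactly unbiased one. Gibbs et al. also express the coverage error for penalized infinite-dimensional classes through the penalty. Algorithm 2 and its coverage identity are an instance of their randomized method. Its risk bound and its optimality are new here.

Low (1995) and Derumigny and Schmidt-Hieber (2023) prove lower bounds for bias–variance trade-offs in particular models. Bickel and Ritov (2003) study estimators that can be plugged into many functionals. The edge $\gamma_j$ is the inverse of the $\gamma$-VC dimension of Alon et al. (2023).

Several tools are borrowed. The split-sample correction is modeled on balancing weights (Zubizarreta, 2015; Hirshberg and Wager, 2021). We also use defensive forecasting (Vovk et al., 2005), chaining with an offset (Liang et al., 2015; Gaillard and Gerchinovitz, 2015), and a stability argument in the style of Bousquet and Elisseeff (2002).

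## 2 The calibration–risk framework

Let $X\in\mathcal X$ and $Y\in[0,1]$ have an unknown law $P$. To avoid measurability issues, $\mathcal X$ is countable, for example $\mathbb Q^d$, and optimizers are chosen by fixed measurable rules. We use the squared loss and the pinball loss at level $\tau\in(0,1)$, with their scores:
$$L(y,u)=\tfrac12(y-u)^2,\quad s(y,u)=u-y;$$
$$L(y,u)=(y-u)(\tau-\mathbf 1\{y\le u\}),\quad s(y,u)=\mathbf 1\{y\le u\}-\tau .$$
An initial predictor $f_0:\mathcal X\to[0,1]$ is given. A *post-processor* maps $n$ independent observations, and possibly a random seed, to a predictor $\hat f$. Predictions lie in $[0,1]$ unless stated otherwise.

**Definition 1.** For a class $\mathcal H$ of tests $h(x,v)$,
$$\mathrm{Bias}(\mathcal H)=\sup_P\sup_{h\in\mathcal H}\big|\mathbb E[h(X,\hat f(X))\,s(Y,\hat f(X))]\big|,$$
$$\mathrm{Cost}=\sup_P\mathbb E\big[L(Y,\hat f(X))-L(Y,f_0(X))\big].$$
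The expectations are over the sample, the seed and a fresh pair $(X,Y)$.

**Condition 1.** The group class $\mathcal G$ consists of functions $\mathcal X\to[-1,1]$. It contains the constant $1$ and a nonconstant indicator.

**Condition 2** (pinball loss only). For a known $\kappa\in(0,1)$, the conditional density of $Y$ given $X$ lies in $[\kappa,1/\kappa]$ on $[0,1]$.

Both conditions are assumed throughout. Buckets of $f_0$ are fixed functions of $x$, so they may be included in $\mathcal G$.

**Notation.** Constants $c,C>0$ depend at most on $\tau$, $\kappa$ and the bucket family $\Phi$ of Theorem 3. We assume that $n$ exceeds such a constant. We write $u\lesssim v$ or $u=\tilde O(v)$ for $u\le C(\log n)^Cv$. Let $\mathcal K$ be the pointwise closure of the convex hull of $\pm\mathcal G$, which is compact in the product topology. Its gauge $\|g\|_{\mathcal G}=\inf\{t>0:g\in t\mathcal K\}$ measures the total step size needed to build $g$ by boosting.

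### 2.1 From the audit class to its edge profile

**Definition 2.** The *edge* of distinct points $x_1,\dots,x_j$ is
$$\min_{\|\omega\|_1=1}\ \sup_{h\in\mathcal G}\Big|\sum_{i\le j}\omega_ih(x_i)\Big|.$$
Let $\gamma_j$ be its supremum over all sets of $j$ points, or $0$ if there are none. With $j$ ranging over positive integers and $\max\emptyset=0$, put
$$A(\rho)=\max_{n\rho\le j\le n}\gamma_j\sqrt{j/n},\qquad D=\max_{j\le n}\frac{j\gamma_j}{n}.$$

The sequence $\gamma_j$ is nonincreasing. Condition 1 gives $\gamma_1=1$ and $\gamma_2\ge1/3$.

**Example 1.** Constants here may depend on $d$.

1. *Boxes.* Isolating the point of largest weight gives $\gamma_j\ge1/j$. Taking $\omega$ proportional to a low-discrepancy coloring (Nikolov, 2017) gives $\gamma_j\le C\log^d(2j)/j$.
2. *Halfspaces.* The $\gamma$-VC dimension has order $\gamma^{-2d/(d+1)}$ (Alon et al., 2023). Hence $\gamma_j\asymp j^{-(d+1)/(2d)}$.
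3. *Unions of $M$ disjoint cells.* Here $\gamma_j\asymp1$ for $j\le M$ and $\gamma_j=0$ for $j>M$. For $M\le n$, the function $A$ drops from order $\sqrt{M/n}$ to $0$ at $\rho=M/n$.

### 2.2 Two boosting programs

A penalty on $\|g\|_{\mathcal G}$ is the standard convex counterpart of early stopping (Rosset et al., 2004). Its optimality condition says that no test has empirical violation above a threshold $\alpha$.

Split the sample into $a_1,\dots,a_m$ and $b_1,\dots,b_m$, with $m=\lfloor n/2\rfloor$. Write $\Sigma_a$ and $\Sigma_b$ for sums over the two halves. Let $\Psi(0)=0$, and let $\Psi'(u)$ be $u$ clipped to $[-2,2]$.

> **Algorithm 1 (squared loss, threshold $\alpha$).**
>
> 1. Let $\hat g$ maximize $\Sigma_a\,g\cdot(y-f_0)-\Sigma_b\Psi(g)-m\alpha\|g\|_{\mathcal G}$ over $\|g\|_{\mathcal G}\le n^2$. Let $\theta_i$ be the value of $\Psi'(\hat g)$ at $b_i$.
> 2. For a query $x$, let $\theta_i[x]$ be the value of $\theta_i$ when Step 1 is run with the covariate of $b_i$ replaced by $x$.
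> 3. Output $\hat f(x)=f_0(x)+m^{-1}\sum_i\theta_i[x]\in[-2,3]$.

> **Algorithm 2 (pinball loss, threshold $\alpha\ge1/m_0$, where $m_0=\lfloor n/4\rfloor$).**
>
> 1. Let $v$ be $f_0$ clipped to $[d_0,1-d_0]$, where $d_0=\kappa\min(\tau,1-\tau)$.
> 2. Draw $N$ uniformly from $\{m_0,\dots,2m_0-1\}$ and $U$ uniformly from $(-\tau,1-\tau)$.
> 3. For a query $x$, let $g$ minimize $\sum_{i\le N}L(y_i,v(x_i)+g(x_i))+m_0\alpha\|g\|_{\mathcal G}+Ug(x)$.
> 4. Output $v(x)+g(x)$, clipped to $[0,1]$.

## 3 Theory of the frontier and its implications

### 3.1 The frontier for fixed groups

**Theorem 1.** Consider the squared loss and $\rho\in[1/n,1]$.

(i) For $f_0\equiv1/2$, every post-processor with values in $[-2,3]$ and $\mathrm{Cost}\le\rho$ has
$$\mathrm{Bias}(\mathcal G)\ge c\{A(C\rho)+D\}.$$

(ii) For every $f_0$, some post-processor with values in $[0,1]$ has
$$\mathrm{Cost}\lesssim\rho,\qquad \mathrm{Bias}(\mathcal G)\lesssim A(\rho)+D.$$

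A budget $\rho$ pays for fitting about $n\rho$ degrees of freedom without shrinkage. On $j\gg n\rho$ points, a signal of size $\sqrt{j/n}$ has to be shrunk, and the auditor detects a fraction $\gamma_j$ of what is left. The term $D$ comes from points too rare to appear in the sample. It does not affect the rates for boxes or halfspaces.

### 3.2 The price of group-conditional coverage

**Theorem 2.** Consider the pinball loss and $\rho\in[1/n,1]$.

(i) For $f_0\equiv\tau$, every post-processor with $\mathrm{Cost}\le\rho$ has $\mathrm{Bias}(\mathcal G)\ge cA(C\rho)$.

(ii) For every $f_0$, Algorithm 2 has $\mathrm{Bias}(\mathcal G)\le\alpha$. There is $\alpha_0\lesssim A(\rho)+1/n$ such that it has $\mathrm{Cost}\lesssim\rho$ for every $\alpha\ge\alpha_0$.

For example, suppose that every box $G$ must satisfy
$$\mathbb P(X\in G)\,\big|\mathbb P\{Y\le\hat f(X)\mid X\in G\}-\tau\big|\le\alpha .$$
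For $\alpha=n^{-q}$ with $1/2<q<1$, the necessary and sufficient pinball cost is $(n\alpha)^{-2}$, up to logarithms. In particular, the coverage error can be polynomially smaller than $n^{-1/2}$ at vanishing cost. The coverage half of (ii) needs only that $Y$ given $X$ has no atoms.

### 3.3 Prediction-dependent tests: saturation

Let $\Phi$ be a finite set of Lipschitz functions on $[0,1]$ whose span contains $1$ and $v$. Examples are tent-shaped buckets and the monomials of low-degree multicalibration (Gopalan et al., 2022). Define
$$\mathcal G\otimes\Phi=\{g(x)\phi(v):g\in\mathcal G,\ \phi\in\Phi\},\qquad B(\rho)=\inf_{0<r\le\rho}\{A(r)+r\}.$$

**Theorem 3.** Consider the squared loss and $\rho\in[1/n,1]$.

(i) For $f_0\equiv1/2$, every post-processor with $\mathrm{Cost}\le\rho$ has $\mathrm{Bias}(\mathcal G\otimes\Phi)\ge cB(C\rho)$.

(ii) For every $f_0$, some post-processor has $\mathrm{Cost}\lesssim\rho$ and $\mathrm{Bias}(\mathcal G\otimes\Phi)\lesssim B(\rho)$.

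Saturation occurs because the noise that reduces group bias is itself miscalibration, and a test that sees the prediction detects it.

The difficulty in (ii) is that correcting a predictor also changes the tests. We proceed in two stages. The first builds a forecast whose residuals are nearly uncorrelated with every change that a later correction could cause in a test. The second moves the remaining empirical violations from one half of the sample to the other.

**Remark 1 (All Lipschitz weights).** Let $\Phi$ be the set of all $1$-Lipschitz functions into $[-1,1]$. Part (i) still holds. Part (ii) holds with $\gamma_j$ replaced by $\bar\gamma_j=\max_{i\le j}i\gamma_i/j$; see Appendix C.2. For boxes and halfspaces $\bar\gamma_j\lesssim\gamma_j$, so the table is unchanged.

**Remark 2 (Hard buckets).** Smoothness cannot be dropped. With the two tests $\mathbf 1\{v\le1/2\}$ and $\mathbf 1\{v>1/2\}$, the bias is at least $c/\sqrt{n\log n}$ at any cost; see Appendix A.4.

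### 3.4 The audit threshold and target-independent learning

For a fixed function $h$, define the realized error
$$\mathrm{Err}(h)=\mathbb E\big[h(X)\{Y-\hat f(X)\}\mid\hat f\,\big].$$
Under covariate shift with density ratio $w$, the error of the plug-in estimate of the target mean is $\mathrm{Err}(w)$.

**Theorem 4.** Consider the squared loss and $\rho\in[1/n,1]$.

(i) For $f_0\equiv1/2$, take any post-processor with values in $[-2,3]$ and $\mathrm{Cost}\le\rho$. There are a source law and a density ratio with $\|w\|_{\mathcal G}\le3$ such that
$$\{\mathbb E\,\mathrm{Err}(w)^2\}^{1/2}\ge c\{A(C\rho)+D+n^{-1/2}\}.$$

(ii) There is $\alpha_0\lesssim A(\rho)+D$ with the following property. For every $f_0$ and $\alpha\ge\alpha_0$, Algorithm 1 has $\mathrm{Cost}\lesssim\rho$ and $\mathrm{Bias}(\mathcal G)\le\alpha+Cn^{-4}$. For every source law and every $w$,
$$\{\mathbb E\,\mathrm{Err}(w)^2\}^{1/2}\le\|w\|_{\mathcal G}\{\alpha+\tilde O(n^{-1/2})\}.$$

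Thus the small bias does not come from cancellation between large errors. Weighting by a known bounded $w$ gives error $O(n^{-1/2})$. Up to logarithms, one predictor matches this on each target exactly when $A(\rho)+D\lesssim n^{-1/2}$.

## 4 Discussion

The trade-off observed by Ye and Li (2026) is a property of the statistical problem, and the weak-learner edge determines its shape. With fixed groups, extra risk continues to buy lower bias. With smooth buckets, it does so up to a fixed point. With hard dynamic buckets, no budget improves polynomially on $n^{-1/2}$.

The results have several limitations. The bounds match only up to logarithmic factors and are worst-case over $P$ and $f_0$. All the procedures refit for each query, as full conformal prediction does. The construction for Theorems 1(ii) and 3(ii) enumerates covers and is not computationally efficient. We do not show that the greedy MCBoost path itself attains the frontier. The frontier for quantiles with prediction-dependent tests remains open.

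## Appendix A. Proofs of the lower bounds

Suppose $x_1,\dots,x_j$ have edge $\gamma$. The restriction of $\mathcal K$ to these points is compact and convex, with support function at least $\gamma\|\omega\|_1$. It therefore contains the cube $[-\gamma,\gamma]^j$. Also, $\mathrm{Bias}(\mathcal K)=\mathrm{Bias}(\mathcal G)$ by linearity and dominated convergence.

### A.1 The term $A(C\rho)$ in Theorems 1 and 2

This is an Assouad-type argument, valid for every $\rho\ge0$. Let $c_0$ be a small constant. Fix $j\ge1$ with $c_0^{-2}n\rho\le j\le n$, and $j$ points with edge $\gamma$. Put $\beta=c_0\sqrt{j/n}$, so that $\rho\le\beta^2$. Let $X$ be uniform on the points and let $\xi$ be uniform on $\{\pm1\}^j$. Write $t=\hat f(X)-f_0$, and let $\xi_X$ be the sign at $X$.

For the squared loss, let $Y$ given $x_i$ be Bernoulli$(1/2+\beta\xi_i)$. The conditional mean score is $t-\beta\xi_X$.

For the pinball loss, let $Y$ given $x_i$ have distribution function $u-\beta\xi_i\varphi(u)$. Here $\varphi$ is the tent function with $\varphi(0)=\varphi(1)=0$ and $\varphi(\tau)=1$. Condition 2 holds for small $c_0$. The conditional mean score is $t-\beta\xi_X\varphi(\tau+t)$, and $|\varphi(\tau+t)-1|\le C|t|$.

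The conditional excess loss is the integral of the mean score from $0$ to $t$. Use the test in $\mathcal K$ equal to $\gamma\xi$ on the points, and average over $\xi$. In both cases, for small $c_0$,
$$\rho\ge\mathbb E[t^2/4-\beta\xi_Xt],\qquad \mathrm{Bias}(\mathcal G)\ge\gamma\{\beta-\mathbb E\xi_Xt-C\beta\,\mathbb E|t|\}.\tag{1}$$
The first inequality and $\rho\le\beta^2$ give $(\mathbb Et^2)^{1/2}\le5\beta$.

Fix all signs except $\xi_i$, and let $p_\pm$ be the two densities of the sample. The posterior mean of $\xi_i$ has second moment
$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\frac{Cn\beta^2}{j}=Cc_0^2,$$
by subadditivity of the squared Hellinger distance. Cauchy–Schwarz then gives $\mathbb E\xi_Xt\le Cc_0\beta$. By (1), the bias is at least $\gamma\beta(1-Cc_0)\ge\gamma\beta/2$. Taking the supremum over the points and over $j$ proves the bound. ∎

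### A.2 The term $D$ in Theorem 1

Take $2\le j\le n$ points with edge $\gamma$. Give each of $x_1,\dots,x_{j-1}$ mass $1/(10n)$ and the label $(1+\xi_i)/2$, with independent uniform signs. Put the remaining mass on $x_j$, with label $1/2$. Use the test equal to $\gamma\xi_i$ at $x_i$ for $i<j$, and to $0$ at $x_j$.

Each $x_i$ with $i<j$ is observed with probability at most $1/10$. If it is not observed, $\hat f(x_i)$ is independent of $\xi_i$. Since $|\hat f-1/2|\le5/2$, we get $\mathbb E\xi_i\{\hat f(x_i)-1/2\}\le1/4$. The bias is thus at least $\gamma(j-1)/(40n)$. The term $j=1$ of $D$ is covered because $\gamma_2\ge1/3$. ∎

### A.3 Proofs of Theorems 3(i) and 4(i)

Let $\alpha=\mathrm{Bias}(\mathcal G\otimes\Phi)$ and $t=\hat f(X)-1/2$. The class $\mathcal G$ and the test $v-1/2$ both have bias at most $C\alpha$. For every $P$,
$$\mathbb E[L(Y,\hat f)-L(Y,1/2)]=\mathbb E[t(\hat f-Y)]-\tfrac12\mathbb Et^2\le C\alpha .$$
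So the cost is at most $\min(\rho,C\alpha)$. Appendix A.1 gives $\alpha>0$ and $\alpha\ge cA(r)$ for $r=C\min(\rho,\alpha)$. Hence $B(C\rho)\le A(r)+r\le C\alpha$, which proves Theorem 3(i).

For Theorem 4(i), Theorem 1(i) and Jensen's inequality give a law and an $h\in\mathcal G$ for which $\mathrm{Err}(h)$ has root mean square at least $c\{A(C\rho)+D\}$. The density ratio $w=(2+h)/(2+\mathbb Eh)$ has $\|w\|_{\mathcal G}\le3$, and
$$\mathrm{Err}(h)=(2+\mathbb Eh)\,\mathrm{Err}(w)-2\,\mathrm{Err}(1).$$
So the same order of error holds for $w$ or for $1$. The term $n^{-1/2}$ is the lower bound for estimating a Bernoulli mean, with $X$ constant and $w=1$. ∎

### A.4 Proof of Remark 2

Let $\alpha$ be the bias, let $X$ be constant, and put $\beta=(n\log n)^{-1/2}$. Under Bernoulli$(1/2)$ labels, the two tests give $\mathbb E|\hat f-1/2|\le2\alpha$. Under Bernoulli$(1/2+\beta)$ labels, their sum gives $\mathbb E|\hat f-1/2|\ge\beta-2\alpha$. By Hoeffding's inequality, the likelihood ratio of the second sample law to the first is at most $C$, except with probability $1/n$ under the second. Therefore $\beta-2\alpha\le2C\alpha+1/n$. ∎

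## Appendix B. Covering, chaining and concentration

Let $\mathcal J$ be the set of powers of two in $[1,n]$. Let $\chi(u)$ be $u$ clipped to $[-1,1]$, and put $\psi(u)=\int_0^u\chi$. Then
$$\tfrac12\min(u^2,|u|)\le\psi(u)\le\min(u^2/2,|u|),\qquad u\chi(u)=\psi(u)+\tfrac12\chi(u)^2.$$
All covers are in the supremum norm.

**Lemma 5.** On any set of at most $n$ points, and for each $j\le n$, the class $\mathcal K$ has a cover of radius $4\gamma_j+1/n$ and log-cardinality $\lesssim j$.

*Proof.* We use the following result of Alon et al. (1997); see also Anthony and Bartlett (1999, Theorem 12.8). Let $\varepsilon\le1$, and suppose a $[-1,1]$-valued class has fat-shattering dimension less than $j$ at scale $\varepsilon/4$. Then on any $n$ points it has an $\varepsilon$-cover of log-cardinality at most $Cj\log^2(en/\varepsilon)$.

Suppose functions $g_\xi\in\mathcal K$ shatter $j$ points at scale $\gamma$. Given $\omega$ with $\|\omega\|_1=1$, take $\xi=\operatorname{sign}\omega$. Then $(g_\xi-g_{-\xi})/2\in\mathcal K$ has inner product at least $\gamma$ with $\omega$. Hence $\gamma\le\gamma_j$, and the cited bound applies. If the radius exceeds $1$, use the cover $\{0\}$. ∎

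For $k\ge1$, call a family $\mathcal F$ *$k$-small* if there are nonincreasing radii $\delta_j$, $j\in\mathcal J$, such that:

- $|f|\le\delta_1$ for all $f\in\mathcal F$;
- $\mathcal F$ has a $\delta_j$-cover of log-cardinality $\lesssim j$;
- $j\delta_j\le k$ for all $j$, and $\sqrt{jn}\,\delta_j\le k$ for $j\ge k$.

A *coded family* is a finite set $\mathcal T$ of functions into $[-1,1]$, with lengths $\ell(t)\ge1$ satisfying $\sum_te^{-\ell(t)}\le1$. Boundedly many coded families can be merged by adding a constant to the lengths.

**Lemma 6 (Chaining).** Let $\mathcal F$ be $k$-small and $\eta\in(0,1]$. There is a coded family $\mathcal T$ with the following property. Let $T$ be a signed measure and $\nu$ a measure, both finitely supported and of total variation at most $n$. If $W\ge1$ and
$$T(t)\le4\nu(t^2)+W\ell(t)\quad\text{for all }t\in\mathcal T,$$
then
$$T(f)\le\eta\,\nu(\psi(f))+\tilde O(Wk/\eta)\quad\text{for all }f\in\mathcal F.$$
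If the covers consist of continuous functions, so does $\mathcal T$.

*Proof.* Put $f_1=0$. For $j>1$, take a cover element $u$ within $\delta_j$ of $f$, and put $f_j=\operatorname{sign}(u)(|u|-\delta_j)_+$. Pointwise, $f_j$ lies between $0$ and $f$, and within $2\delta_j$ of $f$. The links $d_j=f_{2j}-f_j$ therefore satisfy
$$|d_j|\le\min(2\delta_j,|f|).$$
Define
$$\eta_j=\frac{\eta}{8|\mathcal J|(1+2\delta_j)}\quad(j<k),\qquad \eta_j=\frac{j}{2k}\quad(j\ge k).$$
Let $\mathcal T$ consist of all possible functions $\eta_jd_j$. They are bounded by $1$, and those at level $j$ can be given length $\tilde O(j)$. The hypothesis yields
$$T(d_j)\le4\eta_j\nu(d_j^2)+\tilde O(Wj/\eta_j).$$

For $j<k$, we have $d_j^2\le2(1+2\delta_j)\psi(f)$. The first term is then at most $\eta\nu(\psi(f))/|\mathcal J|$, and $j/\eta_j\le24|\mathcal J|k/\eta$.

For $j\ge k$, the first term is at most $8jn\delta_j^2/k\le8k$, and $j/\eta_j=2k$.

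At the last level $j>n/2$, so $|T(f-f_j)|\le2n\delta_j\le4k$. Summing these bounds proves the lemma. ∎

Consider $m\le n/2$ pairs $(a_i,b_i)$ of independent, identically distributed observations. Generate them by first drawing the pairs, and then using independent fair coins to decide which member is $a_i$. Each member of pair $i$ may carry a forecast $v$. This forecast may depend on the unordered pairs and on the first $i-1$ coins only.

**Lemma 7 (Swapping).** Let $\mathcal Q$ be a coded family of functions of $(x,y,v)$, determined by the unordered pairs. With probability at least $1-n^{-4}$, every $q\in\mathcal Q$ satisfies
$$\Sigma_aq^2\le2\Sigma_bq^2+C\ell(q)\log n,\qquad|\Sigma_aq-\Sigma_bq|\le3\Sigma_bq^2+C\ell(q)\log n.$$

*Proof.* For any function $u$, the inequality $\cosh(z-z')\le\exp(z^2+z'^2)$ shows that $\exp\{(\Sigma_a-\Sigma_b)u-(\Sigma_a+\Sigma_b)u^2\}$ is the last term of a supermartingale starting at $1$. Apply Markov's inequality and a union bound to $u\in\{q,-q,q^2/3\}$. With the stated probability,
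$$(\Sigma_a-\Sigma_b)u\le(\Sigma_a+\Sigma_b)u^2+\ell(q)+\log(3n^4).$$
The choice $u=q^2/3$, with $q^4\le q^2$, gives the first claim. The choices $u=\pm q$ then give the second. ∎

Lemmas 6 and 7, with $T=\pm(\Sigma_a-\Sigma_b)$ and $\nu=\Sigma_b$, give the following.

**Corollary 8.** Let $\mathcal F$ be a family of functions of $(x,y)$ that is $k$-small on every set of at most $n$ points, and let $\eta\in(0,1]$. With probability at least $1-n^{-4}$,
$$|\Sigma_af-\Sigma_bf|\le\eta\,\Sigma_b\psi(f)+\tilde O(k/\eta)\quad\text{for all }f\in\mathcal F.$$

## Appendix C. Proofs of Theorems 1(ii) and 3(ii)

### C.1 A two-stage post-processor

**Proposition 9.** Let $K$ be a symmetric, convex, pointwise closed class of tests $\mathcal X\times[0,1]\to[-1,1]$ that are $1$-Lipschitz in $v$. Let $\varepsilon_j$, $j\in\mathcal J$, be nonincreasing with $\varepsilon_1\ge1$. Suppose that on $S\times[0,1]$, for every $S$ with $|S|\le n$, the class has $\varepsilon_j$-covers of log-cardinality $\lesssim j$ by functions continuous in $v$. For $\rho\in[1/n,1]$, put $k=n\rho$ and
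$$\zeta=\max_{j\in\mathcal J}\frac{j\varepsilon_j}{n}+\max_{j\in\mathcal J,\,j\ge k}\varepsilon_j\sqrt{j/n}.$$
For the squared loss, some $[0,1]$-valued post-processor has $\mathrm{Cost}\lesssim\rho$ and $\mathrm{Bias}(K)\lesssim\zeta+\rho$. If the tests do not depend on $v$, then $\mathrm{Bias}(K)\lesssim\zeta$.

*Proof.* Let $m=\lfloor n/2\rfloor$. We construct predictions $p$ at $b_1,\dots,b_m$ without using their labels. The post-processor draws $I$ uniformly from $\{1,\dots,m\}$. For a query $x$, it replaces the covariate of $b_I$ by $x$, runs the construction and returns the prediction at $b_I$. Then $(X,Y,\hat f(X))$ has the law of $(x,y,p)$ at $b_I$. It therefore suffices to bound expectations of $m^{-1}\Sigma_b$.

Write
$$r=y-v,\qquad\sigma=v(1-v),\qquad\Lambda=\rho/\zeta,\qquad\theta_g=\sigma\,\chi(g(x,v)).$$
Note that $v+\theta_g\in[0,1]$. Let $S$ be the set of all $2m$ covariates. On $S\times[0,1]$, consider
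$$\mathcal F_1=\Lambda K,\qquad\mathcal F_2=\{\theta_g:g\in\Lambda K\},\qquad\mathcal F_3=\{f_0-v\},$$
$$\mathcal F_4=\{h(x,v+\theta_g)-h(x,v):h\in K,\ g\in\Lambda K\}.$$
The first two families are $k$-small, with radii $\Lambda\varepsilon_j$. The singleton $\mathcal F_3$ is $2$-small, with radii $1,0,0,\dots$. Approximating both $h$ and $g$ shows that $\mathcal F_4$ is $(k+2n\zeta)$-small, with radii $(\Lambda+2)\varepsilon_j$. Denote these four parameters by $k_1,\dots,k_4$.

Let $\mathcal T$ merge the four coded families given by Lemma 6 with $\eta=1$. Its members are continuous in $v$, and it depends on the data only through $S$.

*Stage 1: defensive forecasting.* Process the pairs in order, maintaining
$$Z_i=\sum_{t\in\mathcal T}\exp\Big\{-\ell(t)+\sum_{l\le i}(tr-\sigma t^2)(a_l)\Big\}.$$
For a covariate $x\in S$, let $M_y(v)$ be the value of $Z_i/Z_{i-1}$ if $a_i$ were $(x,y)$ with forecast $v$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
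$$vM_1(v)+(1-v)M_0(v)\le1 .$$
The closed sets $\{M_0\le1\}$ and $\{M_1\le1\}$ thus cover $[0,1]$. The first contains $0$ and the second contains $1$, so they intersect. Let $v_i(x)$ be their least common point. Assign forecasts to both $a_i$ and $b_i$ by this rule.

By convexity in $y$, we have $M_y(v_i(x))\le1$ for all $y\in[0,1]$. Hence $Z_m\le Z_0\le1$, and
$$\Sigma_a\,tr\le\Sigma_a\,\sigma t^2+\ell(t)\quad\text{for all }t\in\mathcal T.$$
Apply Lemma 7 to the functions $\sqrt\sigma\,t$ and $tr$, recalling that $\sigma\le1/4$. With probability at least $1-n^{-4}$, for all $t\in\mathcal T$,
$$\Sigma_a\,tr\le2\Sigma_b\,\sigma t^2+C\ell(t)\log n,\qquad\Sigma_b\,tr\le4\Sigma_b\,t^2+C\ell(t)\log n.$$
On this event, Lemma 6 gives
$$\Sigma_a\,gr\le\Sigma_b\,\sigma\psi(g)+\tilde O(k)\qquad(g\in\Lambda K),\tag{2}$$
$$\Sigma_b\,fr\le\tfrac12\Sigma_bf^2+\tilde O(k_l)\qquad(f\in\mathcal F_l,\ l=2,3,4).\tag{3}$$
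The complementary event contributes $O(n^{-4})$ to the bias and the cost. This is negligible because $\zeta,\rho\ge1/n$.

*Stage 2: correction.* Let $\hat g$ maximize the concave function
$$J(g)=\Sigma_a\,gr-\Sigma_b\,\sigma\psi(g)$$
over the compact set $\Lambda K$. At the points $b_i$, predict $p=v+\theta$, where $\theta=\theta_{\hat g}$. The derivative of $J$ at $\hat g$ in direction $h$ is
$$\Delta(h)=\Sigma_a\,hr-\Sigma_b\,h\theta.$$
Optimality gives $\Lambda|\Delta(h)|\le\Delta(\hat g)$ for $h\in K$. Moreover, $\Delta(\hat g)=J(\hat g)-\frac12\Sigma_b\,\sigma\chi(\hat g)^2$. By (2),
$$\Lambda\sup_{h\in K}|\Delta(h)|+\tfrac12\Sigma_b\theta^2\le J(\hat g)\lesssim k.\tag{4}$$

*Cost.* We have
$$L(y,p)-L(y,f_0)=\{(f_0-v)r-\tfrac12(f_0-v)^2\}+\{\tfrac12\theta^2-\theta r\}.$$
By (3), the first bracket sums over the $b_i$ to at most $\tilde O(1)$. Since $-\theta\in\mathcal F_2$, (3) and (4) bound the sum of the second by $\tilde O(k)$. Hence $\mathrm{Cost}\lesssim\rho$.

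*Bias.* Fix $h\in K$, and put $u=h(x,p)-h(x,v)$. Then
$$\Sigma_b\,h(x,p)(y-p)=(\Sigma_b-\Sigma_a)\,h(x,v)r+\Delta(h)+\Sigma_b\,u(r-\theta).$$
The first term is a sum of martingale differences in the coins, so its mean is exactly zero. By (4), the second is $\tilde O(k/\Lambda)=\tilde O(n\zeta)$ in absolute value.

The third term vanishes if $h$ does not depend on $v$. In general, $\pm u\in\mathcal F_4$ and $|u|\le|\theta|$. So (3) and (4) bound its absolute value by $\tilde O(k+n\zeta)$. Taking expectations and dividing by $m$ completes the proof. ∎

### C.2 Applying the proposition

For Theorem 1(ii), take $K=\mathcal K$ and the covers of Lemma 5. Since $D\ge1/n$, we have $\zeta\le C\{A(\rho)+D\}$.

For Theorem 3(ii), rescale the members of $\Phi$ to be $1$-Lipschitz and bounded by $1$. Each member of the closed convex hull of $\pm\mathcal G\otimes\Phi$ has the form $\sum_\phi g_\phi(x)\phi(v)$, with $g_\phi\in\mathcal K$. Covering each $g_\phi$ multiplies the radii and log-cardinalities of Lemma 5 by $|\Phi|$.

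For $r\in[1/n,\rho]$, Proposition 9 then gives cost $\tilde O(r)$ and bias $\tilde O(A(r)+D+r)$. Splitting the maximum in $D$ at $j=nr$ shows that $D\le r+A(r)$. Now optimize over $r$. Values $r<1/n$ change $B(\rho)$ by at most a factor $2$, since for them $A(r)=A(1/n)\ge n^{-1/2}$.

For Remark 1, expand the weights in the Faber–Schauder basis. Apart from two affine terms, level $l\ge0$ has $2^l$ tents of height one whose supports have disjoint interiors. A $1$-Lipschitz weight has coefficients at most $2^{-l}$ in absolute value at this level. So a member of the hull has coefficient functions in $2^{-l}\mathcal K$.

Fix $j\in\mathcal J$. Discarding the levels with $2^l>j$ causes error at most $1/j\le\bar\gamma_j$. Cover each coefficient at level $l$ by Lemma 5 with index $j/2^l$, and the affine coefficients with index $j$. Each level contributes error at most $5\bar\gamma_j$ and log-cardinality $\tilde O(j)$. The sequence $\bar\gamma_j$ is nonincreasing, so Proposition 9 applies with $\varepsilon_j=C\bar\gamma_j\log n$. ∎

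## Appendix D. Proof of Theorem 2(ii)

Put $\lambda=m_0\alpha\ge1$, and write $[u]$ for $u$ clipped to $[0,1]$. The minimizers below exist because $|g(x)|\le\|g\|_{\mathcal G}$ and $\mathcal K$ is compact. Under Condition 2, every conditional $\tau$-quantile lies in $[d_0,1-d_0]$. By convexity, $v$ has no larger risk than $f_0$.

### D.1 Coverage

This argument follows Gibbs et al. (2025). Fix $N$, and consider $N+1$ observations. Let $\hat g_{N+1}$ minimize their total loss plus $\lambda\|g\|_{\mathcal G}$, and put $u_i=v(x_i)+\hat g_{N+1}(x_i)$. There are subgradients $s_i\in[-\tau,1-\tau]$ of $L(y_i,\cdot)$ at $u_i$ such that $\hat g_{N+1}$ minimizes $\sum_is_ig(x_i)+\lambda\|g\|_{\mathcal G}$. In particular,
$$\Big|\sum_is_ih(x_i)\Big|\le\lambda\qquad(h\in\mathcal G).$$

Let $Q_i(z)$ be the unclipped output at $x_i$ when the algorithm uses the other $N$ observations and $U=z$. The function $\hat g_{N+1}$ is a minimizer of that program for $z=s_i$. Comparing the programs for $z$ and $s_i$ gives $(z-s_i)\{Q_i(z)-u_i\}\le0$. Also, $s_i>-\tau$ implies $u_i\ge y_i$, and $s_i<1-\tau$ implies $u_i\le y_i$. Thus, for $z\in(-\tau,1-\tau)$,
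$$z<s_i\ \Rightarrow\ Q_i(z)\ge u_i\ge y_i,\qquad z>s_i\ \Rightarrow\ Q_i(z)\le u_i\le y_i.\tag{5}$$

The value $Q_i(U)$ does not use $y_i$, so it equals $y_i$ with probability zero. Hence $\mathbf 1\{y_i\le[Q_i(U)]\}=\mathbf 1\{U<s_i\}$ almost surely. The mean of this indicator over $U$ is $s_i+\tau$. Each index $i$ has the law of a test point, so averaging over $i$ gives
$$\mathrm{Bias}(\mathcal G)\le\lambda/(N+1)\le\alpha.$$

### D.2 Cost

Write $\bar g=[v+g]-v$, and define
$$e_g=L(y,v+\bar g)-L(y,v),\qquad t_g=L(y,v+g)+L(y,v)-2L(y,v+g/2).$$
As a function of $y$, $t_g$ is the tent with slopes $\pm1$ on the interval between $v$ and $v+g$. Both $e_g$ and $t_g$ are $1$-Lipschitz in $g(x)$ and bounded in absolute value by $|\bar g|\le1$. Condition 2 gives $\mathbb E[t_g\mid X]\ge\kappa\bar g^2/4$.

Let $\hat g=\hat g_N$ be the penalized fit on $N$ points, without the term $Ug(x)$. Let $e_{\rm in}$ be the expected training average of $e_{\hat g}$, and $e_{\rm out}$ its expectation at a fresh point. Let $V$ be the expectation of $\bar g^2$ at a fresh point for $g=\hat g$, and put $\Pi=\mathbb E[\lambda\|\hat g\|_{\mathcal G}/N]$. All four quantities are averaged over $N$.

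*Step 1: the effect of $U$ is bounded by the generalization gap.* Put $p_0=[Q_i(0)]$ and $p=[Q_i(U)]$. By (5), either $u_i=y_i$, or $p_0$ and $p$ both lie on the far side of $[u_i]$ from $y_i$. Consequently,
$$L(y_i,p_0)-L(y_i,[u_i])\ \ge\ G_i:=L(y_i,p_0)-\min_{u\text{ between }p_0\text{ and }p}L(y_i,u)\ \ge0 .$$
Put $d_1=\kappa d_0^2/32$. If $p>p_0$, then $G_i=\tau\min\{(y_i-p_0)_+,\,p-p_0\}$. If also $p_0\le1-d_1$, integrating over $y_i\in[p_0,p_0+d_1]$ gives
$$\mathbb E_{y_i}G_i\ge\tfrac12d_0d_1^2\,|p-p_0|.$$
The same bound holds if $p<p_0$ and $p_0\ge d_1$. In the remaining cases with $p\ne p_0$, we have $|p-p_0|\le d_1$ and $|p_0-v|\ge d_0/2$. So in all cases, with $C_1=2/(d_0d_1^2)$,
$$|p-p_0|\le C_1\mathbb E_{y_i}G_i+\tfrac\kappa8(p_0-v)^2.$$

Average over $i$ and $N$. The expected training averages for sample sizes $N$ and $N+1$ differ by $O(1/n)$ on average over $N$, by telescoping. Since $L$ is $1$-Lipschitz, the excess risk of the output over $v$ is at most
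$$e_{\rm out}+C_1(e_{\rm out}-e_{\rm in})+\kappa V/8+O(1/n).\tag{6}$$

*Step 2: uniform deviations.* Put
$$k=n\rho,\qquad\zeta=4A(\rho)+1/n,\qquad\Lambda=\rho/\zeta,\qquad\eta=\frac{\kappa}{8(2+C_1)}.$$
For each integer $l\ge0$, the family $\{e_g,t_g:\|g\|_{\mathcal G}\le2^l\Lambda\}$ is $2^lk$-small. Suitable radii are $\min\{1,2^l\Lambda(4\gamma_j+1/n)\}$.

Apply Corollary 8 for $l\le\lceil\log_2n\rceil$, with the training sample as $a$ and an independent copy as $b$. With probability at least $1-n^{-3}$, for every $g$ and $f\in\{e_g,t_g\}$,
$$|\Sigma_af-\Sigma_bf|\le\eta\,\Sigma_b\bar g^2+R(1+\|g\|_{\mathcal G}/\Lambda),$$
where $k\le R\lesssim k$. For $\|g\|_{\mathcal G}>n\Lambda$ this holds trivially.

Put $\alpha_0=R/(\eta\Lambda m_0)\lesssim\zeta$. For $\alpha\ge\alpha_0$ we have $R/\Lambda\le\eta\lambda$. Taking expectations at $g=\hat g$, the training and fresh-point means of $e_{\hat g}$, and those of $t_{\hat g}$, differ by at most
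$$\Gamma=\eta V+\eta\Pi+\tilde O(\rho).$$

*Step 3: optimality.* Compare $\hat g$ with $\hat g/2$, and note that clipping lowers the loss. This gives
$$\Sigma_ae_{\hat g}+\Sigma_at_{\hat g}+\lambda\|\hat g\|_{\mathcal G}\le0.$$
Hence $e_{\rm in}\le-\kappa V/4-\Pi+\Gamma$ and $e_{\rm out}-e_{\rm in}\le\Gamma$. Substituting in (6) bounds the cost by
$$-\kappa V/8-\Pi+(2+C_1)\Gamma+O(1/n).$$
By the choice of $\eta$, this is at most $\tilde O(\rho)$. ∎

## Appendix E. Proof of Theorem 4(ii)

Put $r=y-f_0$, $\lambda=m\alpha$, $k=n\rho$, $\zeta=5\{A(\rho)+D\}$ and $\Lambda=\rho/\zeta$. Write $\theta=\Psi'(\hat g)$ and $\Delta(h)=\Sigma_a\,hr-\Sigma_b\,h\theta$.

### E.1 Cost and empirical violations

By Lemma 5, the family $\{gr,|g|:g\in\Lambda\mathcal K\}$ is $k$-small. Apply Corollary 8 with $\eta=1/2$, and call its remainder $R$, where $k\le R\lesssim k$. Put $\alpha_0=2R/(m\Lambda)\lesssim\zeta$.

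The bound extends beyond $\Lambda\mathcal K$ by scaling, because $z\psi(u/z)\le\psi(u)$ for $z\ge1$. So for $\alpha\ge\alpha_0$, with probability at least $1-n^{-4}$,
$$|\Sigma_af-\Sigma_bf|\le\tfrac12\Sigma_b\psi(g)+R+\tfrac\lambda2\|g\|_{\mathcal G}\quad\text{for all }g\text{ and }f\in\{gr,|g|\}.\tag{7}$$
Shrinking $\hat g$ is feasible, so $\lambda\|\hat g\|_{\mathcal G}\le\Delta(\hat g)$. On the event (7), this gives
$$\tfrac\lambda2\|\hat g\|_{\mathcal G}+\Sigma_b\{\hat g(\theta-r)-\tfrac12\psi(\hat g)\}\le R.$$

The summand is at least $\frac34\hat g^2-\hat gr$ when $|\hat g|\le2$. Otherwise it is at least $|\hat g|(\frac32-r\operatorname{sign}\hat g)$. In both cases it is at least $\max(\frac12\theta^2-\theta r,\ \frac12|\hat g|-1)$. Therefore
$$\Sigma_b(\tfrac12\theta^2-\theta r)\le R,\qquad\lambda\|\hat g\|_{\mathcal G}+\Sigma_b|\hat g|\le2(R+m).\tag{8}$$

The triple $(X,Y,\theta_i[X])$ has the law of $(b_i,\theta_i)$. Jensen's inequality and the first bound in (8) thus give $\mathrm{Cost}\lesssim\rho$.

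Since $\lambda\ge2$, the second bound shows that the constraint $\|g\|_{\mathcal G}\le n^2$ is inactive. Hence $|\Delta(h)|\le\lambda$ for all $h\in\mathcal K$ on this event. Off the event, $|\Delta(h)|\le3m$.

Finally, apply (7) for $f=|g|$ with a fresh sample in place of $a$, and combine it with (8). Using $|\hat g|\le n^2$ on the failure events, we obtain
$$\mathbb E|\hat g(X)|\lesssim1\quad\text{at a fresh point }X.\tag{9}$$

### E.2 Bias and realized error

Fix $h\in\mathcal K$. Let $x_i$ be the covariate of $b_i$, and let $\mathbb E_i$ integrate over $x_i$ alone. Put $H_i=h(x_i)\theta_i$ and $Z_i=H_i-\mathbb E_iH_i$. By the definition of $\hat f$,
$$m\,\mathrm{Err}(h)=\{m\,\mathbb E[hr]-\Sigma_a\,hr\}+\Delta(h)+\sum_iZ_i.\tag{10}$$
The first and last terms have mean zero, which proves the bias bound. The first has variance at most $m$. It remains to show that $\mathbb E(\sum_iZ_i)^2\lesssim m$.

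Replace $x_l$ by an independent copy $x_l'$, and denote the new solution by $\hat g^{(l)}$ and $\theta^{(l)}$. The operators $1-\mathbb E_i$ are commuting orthogonal projections. So for $i\ne l$,
$$\begin{aligned}\mathbb EZ_iZ_l&=\mathbb E\big[(1-\mathbb E_i)(1-\mathbb E_l)H_i\cdot(1-\mathbb E_i)(1-\mathbb E_l)H_l\big]\\&\le\tfrac14\mathbb E(\theta_i-\theta_i^{(l)})^2+\tfrac14\mathbb E(\theta_l-\theta_l^{(i)})^2.\end{aligned}$$
Adding the optimality inequalities for $\hat g$ and $\hat g^{(l)}$ gives
$$\sum_{i\ne l}(\theta_i-\theta_i^{(l)})(\hat g-\hat g^{(l)})(x_i)\le\theta_l\,(\hat g^{(l)}-\hat g)(x_l)+\theta_l^{(l)}\,(\hat g-\hat g^{(l)})(x_l').$$

Since $\Psi'$ is nondecreasing and $1$-Lipschitz, the left side is at least $\sum_{i\ne l}(\theta_i-\theta_i^{(l)})^2$. Since $u\Psi'(u)\ge0$, the right side is at most $2|\hat g^{(l)}(x_l)|+2|\hat g(x_l')|$. Each fit is evaluated here at a point independent of it, so the expectation is $\tilde O(1)$ by (9).

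Summing over $l$ and using $\mathbb EZ_i^2\le4$ gives $\mathbb E(\sum_iZ_i)^2\lesssim m$. By (10), $\mathrm{Err}(h)$ has root mean square at most $\alpha+\tilde O(n^{-1/2})$. Taking $h=w/\|w\|_{\mathcal G}$ completes the proof. ∎
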